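\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cl}{\underline{c}}
\newcommand{\TT}{\mathcal{T}}

\title{Near-Optimal Robust Sequencing under Discrete Budgeted Uncertainty: Additive Guarantees from Local Optimality and Bounded Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-machine scheduling of $n$ activities with uncertain start-time dependent costs. The order is fixed first, an adversary then raises at most $\Gamma$ entries of the cost matrix, each by at most $\Delta$, and the start times are chosen last. This problem has been conjectured to be $\Sigma_2^p$-hard, which would make a compact exact formulation unlikely. We show that additive approximation faces no such barrier. For every fixed $\varepsilon>0$, a mixed-integer program of polynomial size yields an order whose worst-case cost is within $\varepsilon\Delta\Gamma$ of the optimum. Furthermore, a dynamic program achieves error $\varepsilon\Delta\sqrt{\Gamma(n+\Gamma)}$ and is only polynomially slower than the subset dynamic program for the nominal problem. It is a polynomial-time approximation scheme for the complete min-max-min problem if the number of activity types is bounded, $\Gamma=O(n)$, and $\Delta$ is at most a constant times the optimal cost per activity. These results rest on two structural theorems for shortest-path interdiction in acyclic networks. Once the budget is priced, a locally optimal attack is globally optimal up to a small error per attacked arc. In a network with $q$ stages, a randomized policy that sees only the current stage loses $O(\Delta\sqrt{q\Gamma})$, up to a logarithmic factor, against the worst-case value under full foresight.
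\end{abstract}

\section{Introduction}

In many operations, the sequence of work must be announced well before its exact timing. Aircraft join a queue before they receive a departure time, and a production line is set up before the prices of the day are known. A planner then needs a sequence that can be timed cheaply however the costs turn out.

Budgeted uncertainty is a standard model for such situations. With a single decision stage, a robust combinatorial problem with budgeted costs reduces to polynomially many nominal problems (Bertsimas and Sim, 2003). With two stages, no such general reduction is available, and continuous and discrete budgets behave differently. A continuous budget can often be removed by linear programming duality. For a discrete budget, compact formulations are known in special cases such as selection (Chassein et al., 2018; see also Goerigk et al., 2026), whereas general two-stage problems are hard for higher levels of the polynomial hierarchy (Poss et al., 2026).

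Our starting point is the model of Rodr\'iguez-Ballesteros et al.\ (2026), in which an order is chosen before the start-time dependent costs are revealed. They derive a compact formulation for the continuous budget. For the discrete budget, they prove that a variant of the adversarial problem is NP-hard and conjecture that the robust problem is $\Sigma_2^p$-hard. They solve it by scenario generation (Zeng and Zhao, 2013), which reaches about 15 activities in their experiments. This raises two questions. Can the discrete problem be solved nearly optimally by one compact program, or with roughly the effort of the nominal problem? And how much does its value depend on the assumption that all future costs become known at once?

For a fixed order, the adversary faces a shortest-path interdiction problem with delays (Israeli and Wood, 2002). The continuous version is a network flow problem (Fulkerson and Harding, 1977). When arcs are deleted, the discrete version is NP-hard to approximate within a factor below two (Khachiyan et al., 2008) and is strongly NP-hard on planar digraphs (Pan and Schild, 2013). Regarding foresight, Mannor et al.\ (2012) treat budgeted Markov decision processes in which deviations are observed late or never. Garg and Pichkhadze (2018) give look-ahead guarantees that depend on how quickly each state can be reached from any other. That property is missing here, because a late start cannot be undone.

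We contribute four results, all for the discrete set in which each attack raises one cost coefficient by at most $\Delta$. First, we prove that in every acyclic network, an attack that is optimal under changes of $r$ arcs, for a given price of the budget, is globally optimal up to $O(\Delta/\sqrt r)$ per attacked arc (Theorem~\ref{thm:local}). Second, we use this optimality condition in place of duality. For every instance and every fixed $\varepsilon$, it gives a polynomial-size formulation of the two-stage problem with error $\varepsilon\Delta\Gamma$ (Theorem~\ref{thm:mip}). Third, we show that the continuous model is the first member of a family of upper bounds, in which the planner sees $b$ activities at a time. We bound their distance from the discrete value independently of the horizon and the nominal costs (Theorem~\ref{thm:stage}). For general staged networks, this estimate is tight up to a logarithmic factor (Theorem~\ref{thm:tight}). Finally, we obtain an additive two-stage counterpart of the Bertsimas--Sim theorem: the nominal dynamic program extends to the min-max-min problem with polynomial overhead and error $\varepsilon\Delta\sqrt{\Gamma(n+\Gamma)}$ (Theorem~\ref{thm:dp}). For the cost ranges and budgets tested by Rodr\'iguez-Ballesteros et al.\ (2026), both errors translate into approximation ratios arbitrarily close to one. The degrees of our polynomials grow quickly with $1/\varepsilon$, so the results are theoretical.

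Several ingredients have classical origins. We use random shifts as in Baker (1994) and analyze local search through small exchanges, as do Mustafa and Ray (2010), although we need no planarity. Our way of combining two potentials is a discrete form of lamination (Dacorogna, 2008). We combine many potentials along a tree with level-dependent accuracy, an idea familiar from quantile sketches (Karnin et al., 2016). Theorem~\ref{thm:stage} is a duality gap estimate in the spirit of Aubin and Ekeland (1976), but it does not depend on the number of constraints that couple two stages.

Section~\ref{sec:problem} defines the problem and its network representation. Section~\ref{sec:method} develops the compact formulation and the dynamic program. Section~\ref{sec:analysis} discusses relative errors and tightness, and Section~\ref{sec:conclusion} concludes.

\section{Problem description}\label{sec:problem}

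We recall the nominal and the robust problem, and then describe the second stage as a shortest-path problem.

\subsection{Nominal problem}

We are given a set $J$ of $n$ activities with positive integer durations $d_j$, a horizon $\TT=\{0,\dots,T-1\}$, and a rational cost $\cl_{jt}\ge0$ for starting $j\in J$ at time $t\in\TT$. The cost matrix is listed explicitly, and $|I|$ denotes the encoding length of the instance. An \emph{order} is a bijection $\sigma:\{1,\dots,n\}\to J$. A \emph{schedule} for $\sigma$ is a vector $(t_1,\dots,t_n)\in\TT^n$ with $t_{k+1}\ge t_k+d_{\sigma(k)}$ for all $k<n$. We consider only orders that have a schedule, and assume that there is one. The nominal problem asks for an order and a schedule of minimum total cost. It is NP-hard (Rodr\'iguez-Ballesteros et al., 2026, Corollary~2).

\subsection{Robust setting}

Each pair $(j,t)$ also has a rational deviation $\hat c_{jt}\ge0$, and we write $\Delta=\max_{j,t}\hat c_{jt}$. An \emph{attack} is a set $A\subseteq J\times\TT$. It raises the cost of each pair $(j,t)\in A$ to $\cl_{jt}+\hat c_{jt}$. Let $F(\sigma,A)$ be the minimum cost of a schedule for $\sigma$ under $A$. For an integer budget $\Gamma\ge1$, the two-stage problem is
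\[
\OPT=\min_\sigma V(\sigma),\qquad V(\sigma)=\max_{|A|\le\Gamma}F(\sigma,A).
\]
This corresponds to the set $\mathcal U_D(\Gamma)$ of Rodr\'iguez-Ballesteros et al.\ (2026). We do not treat their extended sets, in which one attack changes many coefficients.

Two activities have the same \emph{type} if their durations, nominal costs and deviations agree. If there are $n_a$ activities of type $a$, we put
\[
N=\prod_a(n_a+1)\le2^n.
\]
The dynamic program of Held and Karp (1962), applied to multisets of types and completion times, solves the nominal problem in time $N|I|^{O(1)}$.

\subsection{Network representation}

A \emph{network} is an acyclic digraph with a source $s$, a sink $\bar s$ reachable from $s$, and a set of \emph{uncertain} arcs. We assume that uncertain arcs have distinct heads, which can be arranged by subdivision. Each arc $e$ has a nominal cost $\cl_e$ and a deviation $\hat c_e\in[0,\Delta]$, where $\hat c_e=0$ unless $e$ is uncertain. An attack $A$ is a set of uncertain arcs. It produces the costs $c^A_e=\cl_e+\hat c_e$ for $e\in A$ and $c^A_e=\cl_e$ otherwise. Let $F(A)$ be the resulting distance from $s$ to $\bar s$, and let $V=\max_{|A|\le\Gamma}F(A)$.

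An order $\sigma$ defines a network as follows. For each position $k$ and time $t$, there is an uncertain arc from a node $(k,t)^-$ to a node $(k,t)^+$, with the data of the pair $(\sigma(k),t)$. Arcs of cost zero lead from $s$ to each $(1,t)^-$, from each $(n,t)^+$ to $\bar s$, and from $(k,t)^+$ to $(k+1,t')^-$ whenever $t'\ge t+d_{\sigma(k)}$. Paths from $s$ to $\bar s$ correspond to schedules, so $F(A)=F(\sigma,A)$ and $V=V(\sigma)$.

The case $\Delta=0$ is the nominal problem. \emph{In all proofs, and in all statements in which $\Delta$ does not appear, costs are scaled so that $\Delta=1$.} Adding one arc to an attack then increases $F$ by an amount between $0$ and $1$.

A \emph{potential} is a real function $\pi$ on the nodes. For $e=(u,v)$, let $\partial\pi(e)=\pi(v)-\pi(u)$. We call $\pi$ \emph{admissible} if $\partial\pi(e)\le\cl_e+\hat c_e$ for every arc $e$, and then define
\[
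A(\pi)=\{e:\partial\pi(e)>\cl_e\},\qquad \val(\pi)=\pi(\bar s)-\pi(s).
\]
Under the attack $A(\pi)$, every path from $u$ to $v$ costs at least $\pi(v)-\pi(u)$. In particular, $F(A(\pi))\ge\val(\pi)$. Conversely, by shortest-path duality, every attack $A$ has an admissible $\pi$ with $A(\pi)\subseteq A$ and $\val(\pi)=F(A)$. We say that such a potential \emph{certifies} $A$.

\section{Proposed methodology}\label{sec:method}

The average of two admissible potentials is admissible, but it may require the union of their attacks. We first show how to come close to the average while paying only about the average attack size. From this operation we derive the compact formulation, the look-ahead bound and the dynamic program.

\subsection{Splicing two attacks}

Let $\pi$ and $\rho$ be admissible, and let $g=\rho-\pi$. For a union of intervals $S\subseteq\mathbb R$, define the \emph{splice}
\[
\pi^S(v)=\pi(v)+\int_0^{g(v)}\mathbf 1_S(x)\,dx.
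\]
It follows the increments of $\rho$ where $g$ takes values in $S$, and those of $\pi$ elsewhere.

\begin{lemma}\label{lem:splice}
The potential $\pi^S$ is admissible, and $A(\pi^S)\subseteq A(\pi)\cup A(\rho)$. Moreover, each $e\in A(\pi)\triangle A(\rho)$ has a closed interval $Q_e$ of length in $(0,1]$, independent of $S$, such that:
\begin{enumerate}
\item[(i)] if $e\in A(\rho)\setminus A(\pi)$ and $Q_e\cap S=\emptyset$, then $e\notin A(\pi^S)$;
\item[(ii)] if $e\in A(\pi)\setminus A(\rho)$ and $Q_e\subseteq S$, then $e\notin A(\pi^S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e=(u,v)$, let $Q$ be the interval between $g(u)$ and $g(v)$. Its length is $|\partial\rho(e)-\partial\pi(e)|$. The number $\partial\pi^S(e)$ lies between $\partial\pi(e)$ and $\partial\rho(e)$. Its distance from the former is the measure of $Q\cap S$, and its distance from the latter is the measure of $Q\setminus S$. This proves the first two claims.

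For $e\in A(\pi)\triangle A(\rho)$, let $x=\max\{\partial\pi(e),\partial\rho(e)\}-\cl_e\in(0,1]$. The length of $Q$ is at least $x$, so we can choose $Q_e\subseteq Q$ of length $x$. In both (i) and (ii), $\partial\pi^S(e)$ is at least $x$ below the larger of the two increments, and hence at most $\cl_e$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $0<p<1$ and $K\ge1$. Draw $\theta$ uniformly from $[0,K/p)$ and put $S=\theta+\bigcup_{i\in\mathbb Z}[iK/p,\,iK/p+K]$. At each node, the difference between $\pi^S$ and $(1-p)\pi+p\rho$ has mean zero and absolute value at most $K$. Furthermore,
\[
\mathbb E|A(\pi^S)|\le(1-p)|A(\pi)|+p|A(\rho)|+\frac pK\bigl(|A(\pi)|+|A(\rho)|\bigr).
\]
\end{lemma}

\begin{proof}
The difference at $v$ is $\int_0^{g(v)}(\mathbf 1_S-p)\,dx$. Its mean is zero because each real number lies in $S$ with probability $p$. Full periods contribute nothing to the integral, and a partial period contributes at most $K$ in absolute value.

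By Lemma~\ref{lem:splice}, $|A(\pi^S)|$ is at most
\begin{equation}\label{eq:count}
|A(\pi)\cap A(\rho)|+|\{e\in A(\rho)\setminus A(\pi):Q_e\cap S\ne\emptyset\}|+|\{e\in A(\pi)\setminus A(\rho):Q_e\not\subseteq S\}|.
\end{equation}
An interval of length at most one meets $S$ with probability at most $p+p/K$. It is contained in $S$ with probability at least $p-p/K$. Taking expectations in~\eqref{eq:count} gives the claim.
\end{proof}

As a first consequence, the worst-case value is almost concave in the budget.

\begin{corollary}\label{cor:concave}
Let $A,B$ be attacks with $|A|\le\Gamma<|B|$, and define $p$ by $(1-p)|A|+p|B|=\Gamma$. In polynomial time, we can find an attack $C$ with $|C|\le\Gamma$ and
\[
F(C)\ge(1-p)F(A)+pF(B)-4\sqrt\Gamma.
\]
\end{corollary}

\begin{proof}
If $p=0$, take $C=A$. Otherwise, let $\pi$ and $\rho$ certify $A$ and $B$, with $\pi(s)=\rho(s)=0$, and apply Lemma~\ref{lem:random} with $K=\lceil\sqrt\Gamma\rceil$. For every $\theta$, we have $\val(\pi^S)\ge(1-p)F(A)+pF(B)-K$. Since $p|A|\le\Gamma$ and $p|B|\le\Gamma$, the count~\eqref{eq:count} is at most $\Gamma+2\Gamma/K$ for some $\theta$. This count is a step function of $\theta$ with $O(|A|+|B|)$ steps, so such a $\theta$ can be found by enumeration. Deleting the surplus arcs from $A(\pi^S)$ loses at most $2\Gamma/K$. Finally, $K+2\Gamma/K\le4\sqrt\Gamma$.
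\end{proof}

\subsection{Compact formulation for discrete budgeted uncertainty}

\begin{theorem}\label{thm:mip}
For every instance and every $\varepsilon\in(0,1]$, we can construct in time $|I|^{O(1/\varepsilon^2)}$ a mixed-integer linear program with the following properties. Its optimal value differs from $\OPT$ by at most $\varepsilon\Delta\Gamma$, and each optimal solution contains an order $\sigma$ with $V(\sigma)\le\OPT+\varepsilon\Delta\Gamma$.
\end{theorem}

The program lets the planner choose the attack, provided that the adversary cannot improve it by a small change. To prepare the proof, we show that this condition is almost sufficient for optimality. For a price $\lambda\in[0,1]$, let
\[
\Phi_\lambda(A)=F(A)-\lambda|A|.
\]
For an integer $r\ge1$ and a tolerance $\eta\ge0$, an attack $A$ is \emph{$(r,\eta)$-locally optimal} for $\lambda$ if $\Phi_\lambda(A')\le\Phi_\lambda(A)+\eta$ whenever $|A\triangle A'|\le r$.

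\begin{theorem}\label{thm:local}
In any network, let $A$ be $(r,\eta)$-locally optimal for $\lambda\in[0,1]$. Then every attack $B$ satisfies
\[
\Phi_\lambda(B)\le\Phi_\lambda(A)+\Bigl(\frac7{\sqrt r}+3\eta\Bigr)\bigl(|A|+|B|\bigr).
\]
\end{theorem}

\begin{proof}
Let $\pi$ and $\rho$ certify $A$ and $B$. If $A\ne A(\pi)$, deleting an arc of $A\setminus A(\pi)$ leaves $F(A)$ unchanged, so local optimality forces $\lambda\le\eta$. In every case,
\begin{equation}\label{eq:unused}
\lambda|A|\le\lambda|A(\pi)|+\eta|A|.
\end{equation}

We first decompose $\rho-\pi$ into bands. Let $m=|A(\pi)\triangle A(\rho)|$ and $K=\sqrt r$. Partition $\mathbb R$ into the intervals $S_i=[\theta+iK,\theta+(i+1)K)$. For uniform $\theta\in[0,K)$, an interval $Q_e$ from Lemma~\ref{lem:splice} meets two bands with probability at most $1/K$, and otherwise lies in one band. Fix $\theta$ so that at most $m/K$ of these intervals meet two bands. Define $h_i=\pi^{S_i}-\pi$ and
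\[
A_i^+=\{e\in A(\rho)\setminus A(\pi):Q_e\cap S_i\ne\emptyset\},\qquad
A_i^-=\{e\in A(\pi)\setminus A(\rho):Q_e\subseteq S_i\}.
\]
Only finitely many $h_i$ are nonzero, and they sum to $\rho-\pi$. Any two values of one function $h_i$ differ by at most $K$. Lemma~\ref{lem:splice} gives
\begin{equation}\label{eq:band}
A(\pi+h_i)\subseteq(A\setminus A_i^-)\cup A_i^+.
\end{equation}
With $m_i=|A_i^+|+|A_i^-|$, the choice of $\theta$ implies
\begin{equation}\label{eq:sums}
\sum_i m_i\le2m,\qquad \sum_i\bigl(|A_i^+|-|A_i^-|\bigr)\le|A(\rho)|-|A(\pi)|+\frac mK.
\end{equation}

We claim that every band satisfies
\begin{equation}\label{eq:claim}
h_i(\bar s)-h_i(s)-\lambda\bigl(|A_i^+|-|A_i^-|\bigr)\le\Bigl(\frac{3K}r+\eta\Bigr)m_i.
\end{equation}
By~\eqref{eq:band}, the left side is at most $\Phi_\lambda(A')-\Phi_\lambda(A)$ for $A'=(A\setminus A_i^-)\cup A_i^+$. This difference is zero if $m_i=0$, and at most $\eta$ if $1\le m_i\le r$.

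Now let $m_i>r$. Cut a topological order of the nodes into $\lceil m_i/r\rceil$ consecutive segments, each containing the heads of at most $r$ arcs of $A_i^+\cup A_i^-$. For a segment $X$, let $A_X^+$ and $A_X^-$ consist of the arcs of $A_i^+$ and $A_i^-$ with head in $X$. Define $h_X$ to equal $\max h_i$ before $X$, $h_i$ on $X$, and $\min h_i$ after $X$. Then $\partial h_X(e)\le\partial h_i(e)$ if the head of $e$ lies in $X$, and $\partial h_X(e)\le0$ for every other arc. Hence $\pi+h_X$ is admissible, and
\[
A(\pi+h_X)\subseteq(A\setminus A_X^-)\cup A_X^+,\qquad\val(\pi+h_X)\ge F(A)-K.
\]
Local optimality yields $-\lambda(|A_X^+|-|A_X^-|)\le K+\eta$. Summing over the segments bounds the left side of~\eqref{eq:claim} by $K+\lceil m_i/r\rceil(K+\eta)$. Since $1+\lceil m_i/r\rceil\le3m_i/r$ and $\lceil m_i/r\rceil\le m_i$, the claim follows.

We now sum~\eqref{eq:claim} over all bands. Together with~\eqref{eq:unused}, \eqref{eq:sums} and $|A(\rho)|\le|B|$, this gives
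\[
\Phi_\lambda(B)-\Phi_\lambda(A)\le2m\Bigl(\frac{3K}r+\eta\Bigr)+\frac{\lambda m}K+\eta|A|.
\]
The theorem follows from $K=\sqrt r$, $\lambda\le1$ and $m\le|A|+|B|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mip}]
If $\Gamma<64/\varepsilon^2$, there are $|I|^{O(1/\varepsilon^2)}$ scenarios. The standard formulation with one copy of the schedule per scenario is then exact and small enough. Assume therefore that $4\sqrt\Gamma\le\varepsilon\Gamma/2$, and let $r=\lceil(28/\varepsilon)^2\rceil$.

Binary variables $u_{jk}$ place activity $j$ in position $k$, and binary variables $\delta_{jt}$ describe an attack. Write $c_{jt}(\delta)=\cl_{jt}+\hat c_{jt}\delta_{jt}$ and $|\delta|=\sum_{j,t}\delta_{jt}$. For each $D\subseteq J\times\TT$ with $|D|\le r$, let $\delta^D$ be obtained by replacing $\delta_{jt}$ with $1-\delta_{jt}$ on $D$. For each such $D$, binary variables $x^D_{jkt}$ describe a schedule. With $M=n\max_{j,t}(\cl_{jt}+\hat c_{jt})$ and continuous variables $\lambda\in[0,1]$ and $f,\varphi_{kt}\in[0,M]$, we solve
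\begin{align}
\text{minimize}\quad&f+\lambda(\Gamma-|\delta|)\label{m:obj}\\
\text{subject to}\quad&\sum_ju_{jk}=1\quad\forall k,\qquad\sum_ku_{jk}=1\quad\forall j,\qquad|\delta|\le\Gamma,\\
&\varphi_{1t}\le\sum_jc_{jt}(\delta)u_{j1},\qquad f\le\varphi_{nt},&&\forall t,\label{m:ends}\\
&\varphi_{k+1,t'}\le\varphi_{kt}+\sum_jc_{jt'}(\delta)u_{j,k+1}+M\!\!\sum_{j:\,t+d_j>t'}\!\!u_{jk},&&\forall k<n,\ t,t',\label{m:pot}\\
&\sum_tx^D_{jkt}=u_{jk},&&\forall D,j,k,\label{m:assign}\\
&\sum_{j,t}(t+d_j)x^D_{jkt}\le\sum_{j,t}t\,x^D_{j,k+1,t},&&\forall D,\ k<n,\label{m:seq}\\
&\sum_{j,k,t}c_{jt}(\delta^D)x^D_{jkt}-\lambda|\delta^D|\le f-\lambda|\delta|,&&\forall D.\label{m:local}
\end{align}
Each product has one binary and one bounded factor, so it can be linearized exactly. The resulting program has size $|I|^{O(r)}$.

Consider a feasible solution with order $\sigma$, attack $A$ and objective value $z$. Summing~\eqref{m:ends}--\eqref{m:pot} along an optimal schedule gives $f\le F(\sigma,A)$. Constraints~\eqref{m:assign}--\eqref{m:seq} make each $x^D$ a schedule for $\sigma$. Hence~\eqref{m:local} implies that $A$ is $(r,0)$-locally optimal, and $D=\emptyset$ shows that $f=F(\sigma,A)$. Applying Theorem~\ref{thm:local} to all $B$ with $|B|\le\Gamma$, we obtain
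\begin{equation}\label{eq:sound}
V(\sigma)\le z+14\Gamma/\sqrt r\le z+\varepsilon\Gamma/2.
\end{equation}

Conversely, fix an optimal order. The empty attack maximizes $\Phi_1$. Let $\lambda$ be the smallest price in $[0,1]$ at which some maximizer $A$ of $\Phi_\lambda$ satisfies $|A|\le\Gamma$. Set $f=F(A)$, choose each $x^D$ optimally, and let $\varphi_{kt}$ be the minimum of $M$ and the distance from $s$ to $(k,t)^+$ under $A$. This solution is feasible. If $\lambda=0$, its value is $F(A)\le\OPT$. If $\lambda>0$, continuity gives a second maximizer $B$ with $|B|>\Gamma$. For $p$ as in Corollary~\ref{cor:concave}, the value is then
\[
F(A)+\lambda(\Gamma-|A|)=(1-p)F(A)+pF(B)\le\OPT+4\sqrt\Gamma\le\OPT+\varepsilon\Gamma/2.
\]
Together with~\eqref{eq:sound}, this proves both statements.
\end{proof}

The same condition allows us to evaluate a given order without a solver.

\begin{corollary}\label{cor:adversary}
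In any network and for every $\varepsilon\in(0,1]$, an attack $C$ with $|C|\le\Gamma$ and $F(C)\ge V-\varepsilon\Delta\Gamma$ can be found in time $|I|^{O(1/\varepsilon^2)}$.
\end{corollary}

\begin{proof}
Let $\eta=1/\lceil25/\varepsilon\rceil$ and $r=\eta^{-2}$. If $\Gamma<r$, enumerate all attacks of size at most $\Gamma$. If there are at most $\Gamma$ uncertain arcs, attack all of them.

Otherwise, compute an $(r,\eta)$-locally optimal attack for each $\lambda\in\{0,\eta,\dots,1\}$. Take all uncertain arcs for $\lambda=0$ and the empty set for $\lambda=1$. For the other prices, run local search from the empty set. Each step gains more than $\eta$, and the total gain is at most the number of arcs. Some consecutive prices $\lambda$ and $\lambda-\eta$ then have attacks $A$ and $B$ with $|A|\le\Gamma<|B|$. Theorem~\ref{thm:local} gives
\begin{align*}
V&\le F(A)+\lambda(\Gamma-|A|)+10\eta(|A|+\Gamma),\\
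V&\le F(B)+(\lambda-\eta)(\Gamma-|B|)+10\eta(|B|+\Gamma).
\end{align*}
Averaging with the weights of Corollary~\ref{cor:concave} yields $V\le(1-p)F(A)+pF(B)+21\eta\Gamma$. That corollary produces $C$ with a further loss of at most $4\sqrt\Gamma\le4\eta\Gamma$.
\end{proof}

\subsection{Bounded look-ahead}

A network is \emph{staged} if its arcs are partitioned into subgraphs $G_1,\dots,G_q$, with pairwise disjoint node sets $L_0=\{s\},L_1,\dots,L_q=\{\bar s\}$, as follows. The stage $G_i$ contains $L_{i-1}$ and $L_i$, and none of its arcs enters $L_{i-1}$ or leaves $L_i$. The stages $G_i$ and $G_{i+1}$ share exactly $L_i$, and other pairs of stages share no node. Let $b\ge1$ bound the number of uncertain arcs on any path inside one stage.

Suppose that the planner fixes a probability distribution $\alpha_i$ on each $L_i$ in advance. For an attack $A$ in $G_i$, let $H_i(\alpha,A)$ be the minimum $c^A$-cost of a flow in $G_i$ with supplies $\alpha_{i-1}$ and demands $\alpha_i$, or $\infty$ if there is no such flow. Define
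\begin{equation}\label{eq:U}
U=\min_{\alpha,\ \lambda\ge0}\ \Bigl\{\lambda\Gamma+\sum_{i=1}^q\ \max_{A\text{ in }G_i}\bigl(H_i(\alpha,A)-\lambda|A|\bigr)\Bigr\}.
\end{equation}
Since $H_i(\alpha,A)\le H_i(\alpha,\emptyset)+|A|$, we may assume $\lambda\le1$.

A solution of~\eqref{eq:U} describes a policy. On entering $G_i$, the planner observes the attack in $G_i$ only, computes an optimal flow, and follows a random path of this flow from the current node. The node reached in $L_i$ has distribution $\alpha_i$, whatever the attack is. For every attack of size at most $\Gamma$ that is fixed in advance, the expected cost is therefore at most $U$. In particular, $V\le U$.

\begin{theorem}\label{thm:stage}
Every staged network satisfies
\[
V\le U\le V+200\,\Delta\sqrt{q\,\Gamma\,\ln(2+b\Gamma/q)}.
\]
\end{theorem}

The dual of~\eqref{eq:U} lets the adversary use a random potential in each stage, and requires only that the means agree between stages. To prove Theorem~\ref{thm:stage}, we show that a single attack can replace such a distribution. We use the inequality of Azuma (1967): if martingale differences are bounded in absolute value by constants $a_1,a_2,\dots$, their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum_ia_i^2))$.

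\begin{lemma}\label{lem:many}
Consider a distribution with finite support on the admissible potentials of one stage. Let $\bar\pi$ be its mean, let $m$ be the expected size of $A(\pi)$, and let $K\ge12$. There is an attack $A$ in this stage with $|A|\le(1+12/K)m$ under which every path from a node $u$ to a node $v$ costs at least
\[
\bar\pi(v)-\bar\pi(u)-1-2K\sqrt{10\ln\bigl(4Kb(m+1)\bigr)}.
\]
\end{lemma}

\begin{proof}
Place independent samples from the distribution at the leaves of a complete binary tree of depth $\ell$. Working upwards, give each inner vertex at depth $j$ the random splice of the potentials of its two children. Here we apply Lemma~\ref{lem:random} with $p=1/2$, with $K_j=(5/4)^jK$ in place of $K$, and with a fresh random shift. Let $\pi^*$ be the potential at the root, which has depth $0$.

Depth $j$ multiplies the expected attack size by at most $1+1/K_j$. Since $\sum_j1/K_j\le5/K$, we have
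\[
\mathbb E|A(\pi^*)|\le m\exp(5/K).
\]

Fix a node $v$ of the stage. Reveal first the leaves and then the shifts from the bottom up. This writes $\pi^*(v)-\bar\pi(v)$ as a sum of martingale differences. A leaf contributes at most $2^{-\ell}M_0$ in absolute value, where $M_0$ bounds $|\pi(v)-\bar\pi(v)|$ over all nodes and the whole support. Each of the $2^j$ splices at depth $j$ contributes at most $2^{-j}K_j$. For sufficiently large $\ell$, the squares of these bounds sum to at most
\[
2^{-\ell}M_0^2+K^2\sum_{j\ge0}(25/32)^j\le5K^2.
\]
Azuma's inequality now gives
\begin{equation}\label{eq:tail}
\Pr\bigl(|\pi^*(v)-\bar\pi(v)|>x\bigr)\le2\exp\bigl(-x^2/(10K^2)\bigr).
\end{equation}

The stage may have arbitrarily many nodes, so we apply~\eqref{eq:tail} to only a few of them. Let $p_e$ be the probability that $e\in A(\pi)$ under the given distribution. Then $\partial\bar\pi(e)\le\cl_e+p_e$ and $\sum_ep_e=m$. Call $e$ \emph{heavy} if $p_e>1/b$. The heavy arcs have at most $2bm$ endpoints. Put $x=K\sqrt{10\ln(4Kb(m+1))}$. With probability at least $1-1/K$, we have $|\pi^*-\bar\pi|\le x$ at all these endpoints. Some outcome in this event satisfies
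\[
|A(\pi^*)|\le\frac{m\exp(5/K)}{1-1/K}\le\frac m{1-6/K}\le\Bigl(1+\frac{12}K\Bigr)m.
\]
Fix it, and let $A=A(\pi^*)$.

Consider any path in the stage. If it contains a heavy arc, take the subpath from the tail $u'$ of the first heavy arc to the head $v'$ of the last one. Under $A$, this subpath costs at least $\pi^*(v')-\pi^*(u')\ge\bar\pi(v')-\bar\pi(u')-2x$. Every remaining arc $e$ is not heavy and costs at least $\cl_e\ge\partial\bar\pi(e)-p_e$. At most $b$ of these arcs are uncertain, so their values $p_e$ sum to at most one. Adding the inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
Choosing $\lambda=1$ and point masses along a nominal shortest path gives $U\le F(\emptyset)+\Gamma\le V+\Gamma$. This settles the case $\Gamma<q$. Let $\gamma=\Gamma/q\ge1$ from now on.

Problem~\eqref{eq:U} is a linear program. It minimizes $\lambda\Gamma+\sum_i\psi_i$ and has a flow $f^{i,A}\ge0$ for each stage $i$ and each attack $A$ in $G_i$. The net inflow of $f^{i,A}$ is $\alpha_i-\alpha_{i-1}$, and
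\[
\psi_i+\lambda|A|\ge\sum_ec_e^Af_e^{i,A}.
\]
The vectors $\alpha_1,\dots,\alpha_{q-1}$ can be left free, since the flow constraints make them distributions. The program is feasible and bounded below by $V$. Strong duality provides numbers $\mu_{i,A}\ge0$ and functions $\omega_{i,A}$ on the nodes of $G_i$ such that, with $\bar\pi_i=\sum_A\omega_{i,A}$,
\begin{equation}\label{eq:dual}
\sum_A\mu_{i,A}=1,\qquad\sum_{i,A}\mu_{i,A}|A|\le\Gamma,\qquad\partial\omega_{i,A}\le\mu_{i,A}c^A,\qquad\bar\pi_i=\bar\pi_{i+1}\text{ on }L_i\ \ (i<q),
\end{equation}
and $U=\bar\pi_q(\bar s)-\bar\pi_1(s)$.

If $\mu_{i,A}=0$, then $\partial\omega_{i,A}\le0$. We may thus add $\omega_{i,A}$ to a function of the same stage with a positive multiplier and replace it by zero. If $\mu_{i,A}>0$, the potential $\omega_{i,A}/\mu_{i,A}$ is admissible, and its attack is contained in $A$. Hence $\bar\pi_i$ is the mean of a distribution on admissible potentials. The expected attack sizes $m_i$ of these distributions satisfy $\sum_im_i\le\Gamma$.

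Apply Lemma~\ref{lem:many} in each stage with $K=12\sqrt\gamma$, and take the union of the attacks. Along a path from $s$ to $\bar s$, the differences of the $\bar\pi_i$ add up to $U$. By concavity of $m\mapsto\sqrt{\ln(4Kb(m+1))}$, the path costs at least
\[
U-q-2qK\sqrt{10\ln\bigl(4Kb(\gamma+1)\bigr)}.
\]
The union exceeds the budget by at most $12\Gamma/K=\sqrt{q\Gamma}$ arcs, which we delete. Using $q\le\sqrt{q\Gamma}$, we obtain
\[
U-V\le\sqrt{q\Gamma}\,\Bigl(2+24\sqrt{10\ln(96\,b\,\gamma^{3/2})}\Bigr).
\]
Since $\ln(96b\gamma^{3/2})\le6\ln(2+b\gamma)$, the theorem follows.
\end{proof}

For the network of an order $\sigma$, we divide the positions into consecutive \emph{blocks} of $b$ activities, the last of which may be shorter. The last activity of each block is its \emph{milestone}. If the $i$-th milestone has position $k$, we set $L_i=\{(k,t)^+:t\in\TT\}$. The arcs into $\bar s$ form one additional stage, so $q=\lceil n/b\rceil+1$. Denote the resulting value of~\eqref{eq:U} by $U_b(\sigma)$.

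For $b=1$, the distributions $\alpha_i$ form a fractional schedule $(x_{jt})$, and the objective in~\eqref{eq:U} becomes
\[
\lambda\Gamma+\sum_{j,t}\cl_{jt}x_{jt}+\sum_{j,t}\max\{0,\hat c_{jt}x_{jt}-\lambda\}.
\]
Thus $U_1(\sigma)$ is the value of $\sigma$ in the compact formulation of Rodr\'iguez-Ballesteros et al.\ (2026) for the continuous budget. It can exceed $V(\sigma)$ by $\Delta\Gamma/2$. To see this, take an even number $n$ of unit activities in their natural order, and let $\Gamma=n/2$. Activity $j$ has cost $0$ and deviation $1$ at time $2j-2$, cost $1/2$ and deviation $0$ at time $2j-1$, and prohibitive costs elsewhere. The continuous value is $n/2$, while the discrete value is $n/4$. Theorem~\ref{thm:stage} shows how longer blocks close this gap.

\subsection{Dynamic program for the two-stage problem}

We now optimize over the order as well.

\begin{theorem}\label{thm:dp}
For every instance and every $\varepsilon\in(0,1]$, an order $\sigma$ with
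\[
V(\sigma)\le\OPT+\varepsilon\Delta\sqrt{\Gamma(n+\Gamma)}
\]
can be computed deterministically in time $N\,|I|^{O(\varepsilon^{-3}\log(2/\varepsilon))}$.
\end{theorem}

The distributions $\alpha_i$ are too large to serve as states, so we replace them by a few timetables. For block $i$ and an attack $A$ on its activities, let $f_{i,A}(\tau,\tau')$ be the minimum cost of these activities when the previous milestone starts at $\tau$ and the milestone of block $i$ starts at $\tau'$. The value is $\infty$ if this is infeasible. For $i=1$, the first argument is ignored.

Let $R$ be a positive integer. A \emph{plan} consists of an order, a price $\lambda\in\{1/R,2/R,\dots,(R+1)/R\}$, and $R$ timetables $(\tau_i^h)_i$, $h=1,\dots,R$, of milestone start times. Its \emph{value} is
\begin{equation}\label{eq:plan}
\lambda\Gamma+\sum_i\ \max_A\Bigl(\frac1R\sum_{h=1}^Rf_{i,A}(\tau_{i-1}^h,\tau_i^h)-\lambda|A|\Bigr).
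\end{equation}
To execute a plan, draw one timetable uniformly, keep its milestones, and optimize each block once its costs are known. For every fixed scenario, the expected cost is at most~\eqref{eq:plan}. Hence the value of a plan with order $\sigma$ is at least $V(\sigma)$.

\begin{lemma}\label{lem:plan}
For all $\sigma$, $b$ and $R$, there is a plan with order $\sigma$ and value at most $U_b(\sigma)+2\Gamma/R$.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\lambda\le1$ attain~\eqref{eq:U}. For $\theta\in(0,1]$, let $\tau_i(\theta)$ be the $\theta$-quantile of $\alpha_i$, that is, the first time at which its distribution function reaches $\theta$. Abbreviate $f_{i,A}(\theta)=f_{i,A}(\tau_{i-1}(\theta),\tau_i(\theta))$. A \emph{block schedule} lists feasible start times for the previous milestone, if any, and for the activities of the block.

A flow attaining $H_i(\alpha,A)$ is a distribution on block schedules. The inequalities $t_{k+1}\ge t_k+d_{\sigma(k)}$ hold with probability one, so they also hold for the $\theta$-quantiles of the start times. These quantiles therefore form a block schedule with endpoints $\tau_{i-1}(\theta)$ and $\tau_i(\theta)$. For uniform $\theta$, each start time keeps its distribution. It follows that $f_{i,A}(\theta)$ is finite and
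\begin{equation}\label{eq:quantile}
\int_0^1f_{i,A}(\theta)\,d\theta\le H_i(\alpha,A).
\end{equation}

Next, fix arbitrary costs and a pair $e=(\sigma(k),t)$ in block $i$. We claim that the values $\theta$ for which some optimal block schedule uses $e$ form an interval. We use the usual lattice exchange (Topkis, 1978). The componentwise minimum $X\wedge X'$ and maximum $X\vee X'$ of two block schedules are again block schedules, with the same total cost. Let $X_1,X,X_2$ be optimal for $\theta_1<\theta<\theta_2$, and suppose that $X_1$ and $X_2$ use $e$. The schedules $X\wedge X_1$ and $X\vee X_1$ have the endpoints for $\theta_1$ and $\theta$, respectively, so both are optimal. In the same way, $(X\vee X_1)\wedge X_2$ is optimal for $\theta$. Its entry in position $k$ equals $t$, which proves the claim.

Starting from the nominal costs, raise the pairs of $A$ continuously, one after another. While $e$ is being raised, the optimal value grows at rate one as long as some optimal block schedule uses $e$, and is constant afterwards. Thus there are intervals $Y_{e,x}$, possibly empty, with
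\[
f_{i,A}(\theta)-f_{i,\emptyset}(\theta)=\sum_{e\in A}\int_0^{\hat c_e}\mathbf 1[\theta\in Y_{e,x}]\,dx.
\]
For $\xi\in[0,1)$, let $\theta_h=(h-\xi)/R$ for $h=1,\dots,R$. The fraction of these points in any interval exceeds its length by at most $1/R$. With~\eqref{eq:quantile}, we obtain for all $i$ and $A$ that
\[
\frac1R\sum_hf_{i,A}(\theta_h)\le H_i(\alpha,A)+\frac{|A|}R+\Bigl(\frac1R\sum_hf_{i,\emptyset}(\theta_h)-\int_0^1f_{i,\emptyset}(\theta)\,d\theta\Bigr).
\]
The term in parentheses does not depend on $A$ and has mean zero for uniform $\xi$. Choose $\xi$ so that its sum over all blocks is at most zero. Use the timetables $\tau_i^h=\tau_i(\theta_h)$, and as the price take the smallest multiple of $1/R$ that is at least $\lambda+1/R$. This price absorbs the terms $|A|/R$ and increases $\lambda\Gamma$ by at most $2\Gamma/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
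Let $R=\lceil4/\varepsilon\rceil$, and let $b$ be the smallest positive integer with $200\sqrt{3\ln(2+b^2)/b}\le\varepsilon/2$. Then $b=O(\varepsilon^{-2}\log(2/\varepsilon))$. If $n+\Gamma<b$, we enumerate all orders and scenarios in time $|I|^{O(b)}$.

Otherwise, $q\le n/b+2\le3(n+\Gamma)/b$. The function $q\mapsto q\ln(2+b\Gamma/q)$ is increasing. Theorem~\ref{thm:stage} and Lemma~\ref{lem:plan}, applied to an optimal order, therefore give a plan of value at most
\[
\OPT+200\sqrt{\frac{3\Gamma(n+\Gamma)\ln(2+b^2)}b}+\frac{2\Gamma}R\le\OPT+\varepsilon\sqrt{\Gamma(n+\Gamma)}.
\]
It suffices to compute a plan of minimum value and return its order.

For each of the $R+1$ prices, we solve a shortest-path problem. A state records the multiset of types that have been sequenced. It also records, for each timetable, the completion time of the last milestone, truncated at $T$. Initially the multiset is empty and these times are zero. There are at most $N(T+1)^R$ states. A transition selects the sequence of types in the next block from the remaining activities, together with $R$ start times for its milestone. There are at most $n^bT^R$ choices.

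The cost of a transition is the corresponding maximum in~\eqref{eq:plan}, which depends only on the state and this choice. Infeasible transitions are discarded. Since $f_{i,A}\le f_{i,\emptyset}+b$ and $\lambda\ge1/R$, the maximum is attained with $|A|\le bR$. We can thus compute it by enumeration in time $|I|^{O(bR)}$. Paths that use all activities correspond to plans, up to renaming activities of equal type. The total time is $N|I|^{O(bR)}$.
\end{proof}

Theorem~\ref{thm:dp} contains the exact nominal problem as the case $\Delta=0$. Hence the factor $N$ cannot be replaced by a polynomial unless $P=NP$.

\section{Analysis of the guarantees}\label{sec:analysis}

We now identify conditions under which the additive errors become relative errors, and then examine the rate in Theorem~\ref{thm:stage}.

\subsection{Relative errors}

\begin{corollary}\label{cor:ptas}
Fix $\kappa\ge1$ and $\varepsilon\in(0,1]$. An order with $V(\sigma)\le(1+\varepsilon)\OPT$ can be obtained
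\begin{enumerate}
\item[(a)] from one mixed-integer linear program of polynomial size, if $\Delta\Gamma\le\kappa\,\OPT$;
\item[(b)] in time $N|I|^{O(1)}$, if $\Gamma\le\kappa n$ and $\Delta\le\kappa\,\OPT/n$; this is polynomial for a bounded number of types;
\item[(c)] in polynomial time, if $\Gamma\le\kappa n$ and the costs come from a common tariff, that is,
\[
\cl_{jt}=p_j\sum_{t'=t}^{t+d_j-1}w_{t'},\qquad\hat c_{jt}=p_j\sum_{t'=t}^{t+d_j-1}\hat w_{t'},
\]
with given data $d_j,p_j,w_t\in[1,\kappa]$ and $\hat w_t\in[0,\kappa]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:mip} with accuracy $\varepsilon/\kappa$. In (b), we have $\Delta\sqrt{\Gamma(n+\Gamma)}\le\kappa(\kappa+1)\OPT$, so Theorem~\ref{thm:dp} applies with a rescaled accuracy. In (c), round each $p_j$ up to a multiple of $\varepsilon/3$. This multiplies every cost in every scenario by a factor between $1$ and $1+\varepsilon/3$, and leaves $O(\kappa^2/\varepsilon)$ types. The rounded instance has $\Delta\le2\kappa^3$ and $\OPT\ge n$. We apply (b) with the constant $2\kappa^3$ and accuracy $\varepsilon/3$.
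\end{proof}

The test instances of Rodr\'iguez-Ballesteros et al.\ (2026) have nominal costs of at least one, $\Delta\le5$ and $\Gamma\le n$. They satisfy the inequalities in (a) and (b) with $\kappa=5$. Their activities generally have distinct types, so $N=2^n$ there.

\subsection{Tightness of the stage bound}

One might hope that each cut between stages costs only $O(\Delta)$. The following construction shows that the square root in Theorem~\ref{thm:stage} is necessary for general staged networks.

\begin{theorem}\label{thm:tight}
For all integers $h\ge1$ and $W\ge2$, there is a staged network with $\Delta=1$, $q=2h+1$, $b\le2(W+1)^2$ and $hW^2\le\Gamma\le h(W+1)^2$ such that $U-V\ge\sqrt{q\Gamma}/100$.
\end{theorem}

\begin{proof}
Let $P=W+1$. A gadget has two paths $x_0,\dots,x_P$ and $y_0,\dots,y_{P+1}$ without uncertainty. The arcs $(y_0,y_1)$ and $(y_P,y_{P+1})$ cost $W/2$, and the other arcs of these paths cost $W$. Let $\ell_i=W$ for odd $i$ and $\ell_i=W+1$ for even $i$. For $i=1,\dots,P$, add a \emph{connector} from $x_{i-1}$ to $y_i$ and another from $y_i$ to $x_i$. Each is a path of $\ell_i$ uncertain arcs with nominal cost $0$ and deviation $W/\ell_i$. The entries of the gadget are $x_0,y_0$, and its exits are $x_P,y_{P+1}$.

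Take $h$ gadgets in series, each forming one stage. Arcs of cost zero join $s$ to both entries of the first gadget, each exit to both entries of the next gadget, and the last two exits to $\bar s$. These arcs form the other $h+1$ stages. Set $m=\sum_i\ell_i$ and $\Gamma=hm$.

We first bound $U$ from below. For $\zeta\in\{0,W\}$, define a potential on a gadget by
\begin{gather*}
\pi(x_i)=iW,\qquad\pi(y_i)=(i-1)W+\zeta\quad(1\le i\le P),\\
\pi(y_0)=\zeta-W/2,\qquad\pi(y_{P+1})=PW+\zeta-W/2,
\end{gather*}
with equal increments along each connector. Both potentials are admissible and attack exactly $m$ arcs. Their mean is $0$ at both entries and $PW$ at both exits. Add $(g-1)PW$ to them in the $g$-th gadget, and use the matching constant potentials in the other stages. This gives a solution of~\eqref{eq:dual}, so weak duality implies $U\ge hPW$.

Now consider an attack on $a$ arcs of one gadget, and let $d$ be the shortest distance from an entry to an exit. We claim that
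\begin{equation}\label{eq:loss}
\Lambda:=PW-d+\frac{a-m}2\ge\frac W{32}.
\end{equation}
Let $u_i$ and $v_i$ be the costs of the connectors into and out of $y_i$, and put $v_0=u_{P+1}=W/2$. Define
\[
\beta_i=u_i+v_i-W\quad(1\le i\le P),\qquad\chi_i=v_i+u_{i+1}-W\quad(0\le i\le P).
\]
Let $\beta^+,\beta^-,\chi^+,\chi^-\ge0$ be the sums of the positive and negative parts of these sequences. The sequences have equal sums, so $\beta^+-\beta^-=\chi^+-\chi^-$. Following either of the two paths and taking every profitable shortcut gives $PW-d\ge\max\{\beta^-,\chi^-\}$. Moreover, $a-m=\sum_i\beta_i\ell_i/W\ge\beta^+-\frac32\beta^-$. Therefore $\Lambda\ge\frac14\max\{\beta^-,\chi^-\}+\frac12\beta^+$, and
\[
8\Lambda\ge2\beta^++2\chi^-=\sum_i|\beta_i|+\sum_i|\chi_i|\ge\Bigl|u_1-\frac W2\Bigr|+\sum_{i=1}^{P-1}|u_{i+1}-u_i|.
\]
The last step uses $u_1-W/2=\chi_0$ and $u_{i+1}-u_i=\chi_i-\beta_i$.

If some $u_i$ lies outside $[W/4,3W/4]$, the right side is at least $W/4$. Suppose that all $u_i$ lie in this interval. For odd $i$, the cost $u_i$ is an integer. For even $i$, we have $u_i=kW/(W+1)=k-u_i/W$ for an integer $k$, so $u_i$ has distance at least $1/4$ from every integer. The right side is then at least $(P-1)/4=W/4$. This proves~\eqref{eq:loss}.

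Summing~\eqref{eq:loss} over the gadgets, for an attack of total size at most $hm$, gives $V\le hPW-hW/32$. Since $\sqrt{q\Gamma}\le\sqrt3\,h(W+1)\le3hW$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We studied two-stage robust scheduling under a discrete budget on individual cost coefficients. The adversarial problem is approximately concave, in the sense that attacks can be combined with little loss in size and value. Local optimality can therefore replace duality, which gives a compact formulation with error $\varepsilon\Delta\Gamma$. This is consistent with the $\Sigma_2^p$-hardness conjecture of Rodr\'iguez-Ballesteros et al.\ (2026), which concerns exact solutions.

We also showed that full foresight has little worst-case value when $\Gamma=O(n)$. A random choice among $O(1/\varepsilon)$ timetables, with a look-ahead of $O(\varepsilon^{-2}\log(2/\varepsilon))$ activities, loses only $O(\varepsilon\Delta n)$ in expectation. Optimizing over such plans extends the nominal dynamic program to the min-max-min problem, and gives a polynomial-time approximation scheme under the conditions of Corollary~\ref{cor:ptas}(b) with boundedly many types, or of Corollary~\ref{cor:ptas}(c).

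Some questions remain. We do not know whether the dynamic program can achieve error $\varepsilon\Delta\Gamma$ when $\Gamma$ is much smaller than $n$. Our splicing argument requires each attack to affect one arc, so attacks on entire time slots need other ideas. Finally, every plan gives a valid upper bound for any block length, and it would be useful to test how much blocks of two or three activities improve on the continuous formulation in practice.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1, 225--245.

Azuma, K. (1967). Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19, 357--367.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41, 153--180.

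Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98, 49--71.

Chassein, A., Goerigk, M., Kasperski, A., and Zieli\'nski, P. (2018). On recoverable and two-stage robust selection problems with budgeted uncertainty. \emph{European Journal of Operational Research}, 265, 423--436.

Dacorogna, B. (2008). \emph{Direct Methods in the Calculus of Variations}, 2nd edition. Springer.

Fulkerson, D. R. and Harding, G. C. (1977). Maximizing the minimum source-sink path subject to a budget constraint. \emph{Mathematical Programming}, 13, 116--118.

Garg, V. K. and Pichkhadze, T. (2018). Online Markov decoding: Lower bounds and near-optimal approximation algorithms. arXiv:1810.07301.

Goerigk, M., Henke, D., and Wulf, L. (2026). The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465.

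Held, M. and Karp, R. M. (1962). A dynamic programming approach to sequencing problems. \emph{Journal of the Society for Industrial and Applied Mathematics}, 10, 196--210.

Israeli, E. and Wood, R. K. (2002). Shortest-path network interdiction. \emph{Networks}, 40, 97--111.

Karnin, Z., Lang, K., and Liberty, E. (2016). Optimal quantile approximation in streams. In \emph{Proceedings of FOCS 2016}, 71--78.

Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., Gurvich, V., Rudolf, G., and Zhao, J. (2008). On short paths interdiction problems: Total and node-wise limited interdiction. \emph{Theory of Computing Systems}, 43, 204--233.

Mannor, S., Mebel, O., and Xu, H. (2012). Lightning does not strike twice: Robust MDPs with coupled uncertainty. In \emph{Proceedings of ICML 2012}. arXiv:1206.4643.

Mustafa, N. H. and Ray, S. (2010). Improved results on geometric hitting set problems. \emph{Discrete \& Computational Geometry}, 44, 883--895.

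Pan, F. and Schild, A. (2013). Interdiction problems on planar graphs. arXiv:1305.1407.

Poss, M., Kurtz, J., Goerigk, M., and Henke, D. (2026). The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Rodr\'iguez-Ballesteros, S., Alcaraz, J., Anton-Sanchez, L., Goerigk, M., and Henke, D. (2026). A robust optimization approach for scheduling with uncertain start-time dependent costs. arXiv:2604.15161.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 305--321.

Zeng, B. and Zhao, L. (2013). Solving two-stage robust optimization problems using a column-and-constraint generation method. \emph{Operations Research Letters}, 41, 457--461.

\endgroup
\end{document}
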